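\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\ip}[1]{\langle X,#1\rangle}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\Ent}{Ent}

\title{Matrix Deviation Inequality for Symmetric Norms:\\ the Price of Non-Gaussian Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The matrix deviation inequality for Gaussian matrices extends to sub-Gaussian entries when the norm is an $\ell_p$-norm with $p<\infty$. We ask what this extension costs for an arbitrary symmetric norm on $\R^m$. For random signs, and for every finitely valued or uniform entry distribution, we show that the optimal constant is of order $\sqrt{\log\log m}$. The lower bound holds for every sub-Gaussian distribution other than the Gaussian, already on a circle. Thus the inequality for symmetric norms characterizes the Gaussian among i.i.d.\ sub-Gaussian ensembles, and random signs are, up to a constant, its best substitute.
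\end{abstract}

\tableofcontents

\section{Introduction}
Throughout, $A$ is an $m\times n$ matrix whose entries are independent copies of a sub-Gaussian random variable $\xi$ with mean zero and variance one. For a bounded set $T\subseteq\R^n$, put $\rad(T)=\sup_{x\in T}\|x\|_2$ and $\gamma(T)=\E\sup_{x\in T}|\langle g,x\rangle|$, where $g$ is a standard Gaussian vector. Our starting point is a theorem of Schechtman \cite{Sch}, in the form of \cite[Theorem 11.1.5]{V}.

\begin{theorem}\label{gauss}
If $\xi$ is Gaussian, then every norm $f$ on $\R^m$ satisfies
\begin{equation}\label{MDI}
\E\sup_{x\in T}\bigl|f(Ax)-\E f(Ax)\bigr|\le\kappa\Lip(f)\gamma(T),
\end{equation}
where $\Lip(f)=\max_{\|v\|_2=1}f(v)$ and $\kappa$ is an absolute constant.
\end{theorem}

Vershynin \cite[Remark 11.1.9]{V} asked about sub-Gaussian entries. The Euclidean norm was treated by Liaw, Mehrabian, Plan and Vershynin \cite{LMPV}, and the optimal dependence on the distribution was found in \cite{JLPY}. Sheu and Wang \cite{SW} proved \eqref{MDI} for $f=\|\cdot\|_p$, $1\le p<\infty$, with $\kappa$ depending on $p$ and $\xi$; see also \cite{AV}.

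The proof in \cite{SW} rests on the fact that $\|Ax\|_p^p$ is a sum of independent terms. The $\ell_p$-norms also have a softer property: they are \emph{symmetric}, that is, invariant under permutations and sign changes of the coordinates. Is symmetry enough for \eqref{MDI}, at least for an ensemble as simple as random signs? If not, how small can the constant be without Gaussian entries? Let $\kappa_m(\xi)$ be the least $\kappa$ for which \eqref{MDI} holds for all $n$, all bounded $T\subseteq\R^n$ and all symmetric norms on $\R^m$.

A symmetric norm sees only the rearrangement of $Ax$. The closest work on rearrangements is by Bartl and Mendelson \cite{BM}. They show that, uniformly over $T\subseteq S^{n-1}$, the rearranged vector lies within $\ell_1$-distance $C\sqrt m(\gamma(T)+\log^2m)$ of a deterministic one. The resulting deviation bound has $\sqrt m f(e_1)$ in place of $\Lip(f)$, which can lose a factor $\sqrt m$.

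\paragraph{Main Results.}
Our upper bound holds for all symmetric norms on a single event.

\begin{theorem}\label{upper}
Suppose that $\xi$ takes finitely many values or is uniform on an interval. Let $m\ge3$, $u\ge1$, and let $T\subseteq\R^n$ be bounded. With probability at least $1-C_\xi e^{-u^2}$, every symmetric norm $f$ on $\R^m$ satisfies
\[
\sup_{x\in T}\bigl|f(Ax)-\E f(Ax)\bigr|\le C_\xi\sqrt{\log\log m}\,\Lip(f)\bigl(\gamma(T)+u\rad(T)\bigr).
\]
Here $C_\xi$ depends only on the law of $\xi$. In particular, $\kappa_m(\xi)\le C_\xi\sqrt{\log\log m}$.
\end{theorem}

The iterated logarithm is necessary, even for one fixed norm.

\begin{theorem}\label{lower}
There is an absolute constant $c_0>0$ with the following property. If $\xi$ is sub-Gaussian but not Gaussian and $m\ge m_0(\xi)$, then there are an integer $n$, a great circle $T\subseteq S^{n-1}$ and a symmetric norm $f$ on $\R^m$ such that
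\[
\E\sup_{x\in T}\bigl|f(Ax)-\E f(Ax)\bigr|\ge c_0\sqrt{\log\log m}\,\Lip(f)\gamma(T).
\]
\end{theorem}

Hence $\sup_m\kappa_m(\xi)<\infty$ if and only if $\xi$ is Gaussian, and
\[
\kappa_m(\xi)\asymp_\xi\sqrt{\log\log m}
\]
for random signs, sparse ternary entries, and every other law in Theorem \ref{upper}. We also obtain an embedding of Johnson--Lindenstrauss type, in which one matrix serves all target norms. Write $\|x\|_f=\E f(Ax)$.

\begin{corollary}\label{JL}
Let $\xi,m,u$ be as in Theorem \ref{upper}, let $\epsilon\in(0,1)$, and let $\widetilde T$ consist of the vectors $(x-y)/\|x-y\|_2$ with $x\ne y$ in a set $T\subseteq\R^n$. With probability at least $1-C_\xi e^{-u^2}$,
\[
(1-\epsilon)\|x-y\|_f\le f(Ax-Ay)\le(1+\epsilon)\|x-y\|_f\qquad\forall x,y\in T
\]
for every symmetric norm with $f(1,\dots,1)\ge C_\xi\epsilon^{-1}\sqrt{\log\log m}\,\Lip(f)(\gamma(\widetilde T)+u)$.
\end{corollary}

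\begin{remark}
The constant in Theorem \ref{upper} cannot depend on the sub-Gaussian norm alone. If $|\xi|$ equals $\sqrt{\log m}$ with probability $1/m$ and is constant otherwise, then $\|Ae_1\|_\infty$ fluctuates at scale $\sqrt{\log m}$. This is the known failure of convex concentration; see Huang and Tikhomirov \cite{HT}. Theorem \ref{lower} has a different cause, since it also applies to bounded entries, for which each $f(Ax)$ concentrates. We do not know whether Theorem \ref{upper} holds for every bounded $\xi$.
\end{remark}

\paragraph{Heuristics.}
The variances of $m$ Gaussian order statistics add up to about $\log\log m$; see \cite{BL}. A fixed norm cannot collect all these fluctuations, but a norm chosen after seeing the vector can. For non-Gaussian entries, the ratio $\|Ax\|_1/\|Ax\|_2$ reveals the position of $x$ on a suitable arc. One norm can therefore imitate a different norm at each of many points, and this gives Theorem \ref{lower}.

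For Theorem \ref{upper} we control the sums of the $k$ largest coordinates of $Ax$, jointly in $k$. These coordinates can move at speed $\sqrt{\log m}$ as $x$ varies. The main observation is that most of this motion is a deterministic drift, given by the threshold in Chernoff's bound. After it is subtracted, the speed is $O(\sqrt{\log\log m})$ (Lemmas \ref{speed} and \ref{reverse}). We then use generic chaining, with a starting level and a splitting level that depend on $k$. Splitting a chain where its entropy reaches the sample size is a standard device; see \cite{MPT}.

\section{Rearrangements and Chernoff Thresholds}
Let $A_1,\dots,A_m$ be the rows of $A$, and let $X=(\xi_1,\dots,\xi_n)$ have the law of a row. Unless called absolute, constants $c,C$ may depend on the law of $\xi$.

\begin{definition}
For a measure $\nu$ of total mass $m$, a function $\varphi$ and a real $k\in[0,m]$, set
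\begin{equation}\label{Sk}
S_k^\nu(\varphi)=\max_{0\le w\le1,\ \int w\,d\nu\le k}\int|\varphi|w\,d\nu
=\inf_{t\ge0}\Bigl\{kt+\int(|\varphi|-t)_+\,d\nu\Bigr\}.
\end{equation}
We write $S_k$, $\widehat S_k$ and $\overline S_k$ when $\nu$ is, respectively, the counting measure on $\{1,\dots,m\}$, the measure $\sum_i\delta_{A_i}$, and $m$ times the law of $X$.
\end{definition}

Both expressions in \eqref{Sk} equal the integral over $[0,k]$ of the decreasing rearrangement $\varphi^*$ of $|\varphi|$. Thus $S_k^\nu$ is a seminorm, it increases with $k$, and $S_k^\nu/k$ decreases. If $k_{j+1}\le k_j/2$ for all $j$, Hardy's inequality gives
\begin{equation}\label{hardy}
\sum_j\frac{S^\nu_{k_j}(\varphi)^2}{k_j}\le2\int_0^m\Bigl(\frac{S_k^\nu(\varphi)}k\Bigr)^2dk\le8\int\varphi^2\,d\nu.
\end{equation}

From here to the end of Section \ref{secupper}, $\xi$ is as in Theorem \ref{upper}, and $|\xi|\le B$. Put $\phi(a)=\log\E e^{a\xi}$ and $\Lambda(x)=\sum_l\phi(x_l)$. Note that $0\le\phi''\le B^2$.

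\begin{definition}
For $\ell\ge0$, the \emph{Chernoff threshold} of $x$ is
\[
h_\ell(x)=\inf_{\lambda>0}\frac{\Lambda(\lambda x)+\ell}{\lambda}.
\]
\end{definition}

Since $(x,r)\mapsto r\Lambda(x/r)$ is convex, $h_\ell$ is convex. It is positively homogeneous and $0\le h_\ell(x)\le B\sqrt{2\ell}\|x\|_2$, so it is $B\sqrt{2\ell}$-Lipschitz.

Let $\iota(a)=a\phi'(a)-\phi(a)$. As $\iota'(a)=a\phi''(a)$ and $\phi''(0)=1$, we have $\iota(a)\ge c\min(a^2,1)$. The expression defining $h_\ell(x)$ has $\lambda$-derivative $\lambda^{-2}(\sum_l\iota(\lambda x_l)-\ell)$. Hence, for $\ell>0$, the infimum is attained whenever $x$ has more than $\ell/c$ nonzero coordinates.

\begin{lemma}\label{speed}
For $y,z\in\R^n$ and $\ell,v\ge0$,
\[
\PP\Bigl(\bigl|(\ip y-h_\ell(y))_+-(\ip z-h_\ell(z))_+\bigr|>(1+v)\|y-z\|_2\Bigr)
\le2(1+2B\sqrt{2\ell})\,e^{-\ell-v^2/(2B^2)}.
\]
\end{lemma}

\begin{proof}
For $\ell=0$ this is Hoeffding's inequality. Let $\ell>0$ and $\delta=\|z-y\|_2>0$. Put $w=(z-y)/\delta$ and $x_\theta=y+\theta w$ for $0\le\theta\le\delta$. We may assume that the infimum defining $h_\ell(x_\theta)$ is attained for every $\theta$. Indeed, append sufficiently many coordinates equal to $\epsilon$ to both $y$ and $z$, and let $\epsilon\to0$ at the end, using Fatou's lemma.

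If $\lambda$ is the minimizer at $x_\theta$, the smooth function $(\Lambda(\lambda\,\cdot)+\ell)/\lambda$ touches the convex function $h_\ell$ from above there. So $h_\ell$ is differentiable at $x_\theta$, with gradient $\nabla\Lambda(\lambda x_\theta)$. Let $G(\theta)=\ip{x_\theta}-h_\ell(x_\theta)$. For fixed $\theta$ and $\mu=v/B^2$,
\begin{align}
\PP\bigl(G(\theta)\ge0,\ G'(\theta)\ge v\bigr)
&\le\E e^{\lambda G(\theta)+\mu(G'(\theta)-v)}\nonumber\\
&=\exp\bigl(\Lambda(\lambda x_\theta+\mu w)-\Lambda(\lambda x_\theta)-\mu\langle\nabla\Lambda(\lambda x_\theta),w\rangle-\ell-\mu v\bigr)\nonumber\\
&\le e^{-\ell-v^2/(2B^2)}.\label{point}
\end{align}
The derivative of $\theta\mapsto h_\ell(x_\theta)$ is continuous, nondecreasing and bounded in absolute value by $B\sqrt{2\ell}$. We can thus divide $[0,\delta]$ into at most $1+2B\sqrt{2\ell}$ deterministic intervals, on each of which $G'$ varies by at most $1$.

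If $G(\delta)_+-G(0)_+>(1+v)\delta$, then $G(\theta)>0$ and $G'(\theta)>1+v$ for some $\theta$. On the interval containing this $\theta$ we have $G'>v\ge0$, so the event in \eqref{point} occurs at its right endpoint. Take a union bound over the endpoints, and then exchange $y$ and $z$.
\end{proof}

Next we show that Chernoff's bound loses only a polynomial factor, uniformly in $x$. The proof is the classical change of measure, as in \cite{BR}.

\begin{lemma}\label{reverse}
There is $C_1=C_1(\xi)$ such that, for $x\in\R^n$, $M\ge1$ and $0\le\ell\le e^M$,
\[
\PP\bigl(\ip x\ge h_\ell(x)\bigr)\ge e^{-\ell-C_1M}.
\]
\end{lemma}

\begin{proof}
Let $\ell'=\ell+NM$, where the constant $N\ge2$ is chosen below. As $a\to\pm\infty$, $e^{-\iota(a)}$ tends to the mass of the corresponding endpoint of the support of $\xi$. So if $\sum_l\iota(\lambda x_l)<\ell'$ for all $\lambda>0$, then $\ip x$ takes its largest value with probability at least $e^{-\ell'}$. That value is at least $h_\ell(x)$, and we are done.

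Otherwise choose $\lambda>0$ so that $a=\lambda x$ satisfies $\sum_l\iota(a_l)=\ell'$. Define $d\widetilde\PP=e^{\ip a-\Lambda(a)}d\PP$ and
\[
W=\ip a-\Lambda(a)-\ell'=\sum_lW_l,\qquad W_l=a_l(\xi_l-\phi'(a_l)).
\]
On $\{|W|\le NM\}$ we have $\ip a\ge\Lambda(a)+\ell\ge\lambda h_\ell(x)$. Therefore
\begin{equation}\label{tilt}
\PP\bigl(\ip x\ge h_\ell(x)\bigr)\ge e^{-\ell-2NM}\,\widetilde\PP(|W|\le NM).
\end{equation}

Under $\widetilde\PP$ the $W_l$ are independent and centered, with sub-exponential norms at most $C\min(|a_l|,1)$. For $|a_l|\le1$ this follows from boundedness. For $a_l>1$, with $\xi_{\max}$ the top of the support, both kinds of law satisfy $\widetilde\PP(a_l(\xi_{\max}-\xi_l)>v)\le Ce^{-v}$, and we center this variable. The case $a_l<-1$ is the same. Since $\sum_l\min(a_l^2,1)\le C\ell'$, splitting the third moments at $|W_l|=CM$ gives
\[
\sigma^2:=\widetilde\E W^2\le C\ell',\qquad\sum_l\widetilde\E|W_l|^3\le CM\sigma^2+C\ell'e^{-M},
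\]
with $C$ independent of $N$.

If $\sigma\le NM/2$, Chebyshev's inequality gives $\widetilde\PP(|W|\le NM)\ge3/4$. If $\sigma>NM/2$, then $\ell'e^{-M}\le1+N\le4M\sigma^2$. The Berry--Esseen theorem now gives
\[
\widetilde\PP(|W|\le NM)\ge(cN-C)M/\sigma\ge1/\sigma
\]
for a large enough constant $N$. As $\sigma^2\le C(1+N)e^M$, the lemma follows from \eqref{tilt}.
\end{proof}

For an integer $j$, define
\[
q_j(x)=\min\{t\ge0:\PP(\ip x>t)\le2^{5-j}\},\qquad H_j(x)=(\ip x-q_{j-1}(x))_+.
\]
The last lemma of this section is a local tail bound of the kind studied by Devroye and Lugosi \cite{DL}.

\begin{lemma}\label{overshoot}
For $j\ge0$ and $v\ge0$,
\[
\PP\bigl(H_j(x)>Cv\|x\|_2/\sqrt{j+1}\bigr)\le C2^{-j}e^{-v}.
\]
\end{lemma}

\begin{proof}
For $j<12$, use Hoeffding's inequality. Let $j\ge12$ and $t\ge q_{j-1}(x)$. Put $\varphi=(\ip x-t)_+$ and $\rho(t)=\PP(\varphi>0)\le2^{6-j}\le2^{-j/2}$.

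For finitely valued $\xi$, the logarithmic Sobolev inequality \cite{DS} states that $\Ent(\varphi^2)\le C\sum_l\E(\varphi-\varphi^{(l)})_+^2$, where $\varphi^{(l)}$ is obtained by resampling $\xi_l$. For uniform $\xi$, which is a Lipschitz image of a Gaussian variable, it states that $\Ent(\varphi^2)\le C\E\|\nabla\varphi\|_2^2$. Together with Jensen's inequality, either form gives
\[
\E\varphi^2\,\log\frac1{\rho(t)}\le\Ent(\varphi^2)\le C\|x\|_2^2\rho(t)
\]
when $\rho(t)>0$. By Markov's inequality, $\rho(t+C\|x\|_2/\sqrt j)\le\rho(t)/e$. Iterate, starting from $t=q_{j-1}(x)$.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{upper}}\label{secupper}
Let $J=\lfloor\log_2m\rfloor$ and $k_j=m2^{-j}$. The index $j$ ranges over $0,\dots,J$. Write $\Delta_k=\widehat S_k-\overline S_k$ and
\[
D_j(x)=k_j^{-1/2}\sup_{0\le k\le k_j}\bigl|\Delta_k(\ip x_+)\bigr|,\qquad D(x)=\Bigl(\sum_jD_j(x)^2\Bigr)^{1/2}.
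\]
This one quantity controls every symmetric norm.

\begin{lemma}\label{reduce}
For each $x$ there is a deterministic $Q(x)\in\R^m$ such that every symmetric norm satisfies
\[
|f(Ax)-f(Q(x))|\le2\Lip(f)\bigl(D(x)+D(-x)\bigr).
\]
\end{lemma}

\begin{proof}
Let $Q_i(x)=\overline S_i(\ip x)-\overline S_{i-1}(\ip x)$, a nonnegative nonincreasing sequence. By \eqref{Sk}, $S_k^\nu(\varphi)=\max_{0\le k'\le k}[S^\nu_{k'}(\varphi_+)+S^\nu_{k-k'}(\varphi_-)]$. Hence
\[
|\Delta_k(\ip x)|\le\sqrt{k_j}\,\bigl(D_j(x)+D_j(-x)\bigr)\qquad\text{for }k\le k_j.
\]
We have $f(v)=\sup_w\langle w,v^*\rangle$, where $w$ ranges over the nonnegative nonincreasing vectors of the dual unit ball. These satisfy $\|w\|_2\le\Lip(f)$. Put $w_{m+1}=0$ and $w(t)=w_{\lfloor t\rfloor+1}$. Sum by parts and group the integers $k\in(k_j/2,k_j]$ to get
\[
|\langle w,(Ax)^*-Q(x)\rangle|=\Bigl|\sum_{k=1}^m(w_k-w_{k+1})\Delta_k(\ip x)\Bigr|
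\le\sum_jw(k_j/2)\sqrt{k_j}\,\bigl(D_j(x)+D_j(-x)\bigr).
\]
Since $k_jw(k_j/2)^2\le4\int_{k_j/4}^{k_j/2}w(t)^2dt$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

We may assume that $T=-T$ and, by approximation, that $T$ is finite. Put $R=\rad(T)$, $\Gamma=\gamma(T)+uR$ and $M=\log(J+e)\le C\log\log m$. It suffices to prove that, for every $u\ge1$,
\begin{equation}\label{goal}
\PP\Bigl(\sup_{x\in T}D(x)>C\sqrt M\,\Gamma\Bigr)\le Ce^{-u^2}.
\end{equation}
Indeed, $R\le C\gamma(T)$, so integration gives $\E\sup_TD\le C\sqrt M\gamma(T)$. This allows us to replace $f(Q(x))$ by $\E f(Ax)$ in Lemma \ref{reduce}.

Write $\G\varphi=\sum_{i\le m}(\varphi(A_i)-\E\varphi(X))$ and $\|\G\|_{\mathcal F}=\sup_{\varphi\in\mathcal F}|\G\varphi|$. We use three standard results. All classes below depend continuously on finitely many parameters, so the suprema are measurable.

\begin{proposition}\label{tools}
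\leavevmode
\begin{enumerate}[label=(\roman*)]
\item (Majorizing measures \cite{Tal}.) There are sets $T_s\subseteq T$, $s\ge0$, with $|T_s|\le2^{2^s}$ and $\sup_{x\in T}\sum_s2^{s/2}\operatorname{dist}(x,T_s)\le C\gamma(T)$.
\item (Talagrand's inequality \cite{Tal96}.) If $|\varphi|\le U$ and $m\E\varphi^2\le\sigma^2$ for all $\varphi\in\mathcal F$, then $Z=\|\G\|_{\mathcal F}$ satisfies $\|Z\|_{L^p}\le C(\E Z+\sqrt p\,\sigma+pU)$ for $p\ge1$.
\item (\cite[Theorems 2.6.7 and 2.14.1]{VW}.) If $\mathcal F$ is a VC-subgraph class of index at most $d$ and $|\varphi|\le F$ for all $\varphi\in\mathcal F$, then $\E\|\G\|_{\mathcal F}^2\le C(d)\,m\,\E F^2$.
\end{enumerate}
\end{proposition}

The last two let us treat many values of $j$ at the cost of one.

\begin{lemma}\label{bern}
Let $y,z\in\R^n$, $b>0$, $p\ge1$, and let $I$ be a set of indices with $|I|\le p\le\min_{j\in I}k_j$. For $j\in I$, let $\mathcal F_j$ be a class of functions of the form $(\ip y-t)_+-(\ip z-t')_+$, bounded in absolute value by a function $F_j$ with
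\[
\PP(F_j>vb)\le C2^{-j}e^{-v}\qquad\forall v\ge0.
\]
Then, with probability at least $1-e^{-3p}$,
\[
Z:=\Bigl(\sum_{j\in I}k_j^{-1}\|\G\|_{\mathcal F_j}^2\Bigr)^{1/2}\le C'b\sqrt p.
\]
\end{lemma}

\begin{proof}
By Markov's inequality it suffices to show that $\|Z\|_{L^p}\le Cb\sqrt p$. Let $\lambda_j=2\log(ek_j/p)$ and $E_j=\{F_j\le b\lambda_j\}$. Splitting each $\varphi\in\mathcal F_j$ as $\varphi1_{E_j}+\varphi1_{E_j^c}$ gives $Z\le Z'+Z''$.

For $U_j=F_j1_{E_j^c}$ we have $\E e^{U_j/(2b)}\le1+C2^{-j}e^{-\lambda_j/2}\le1+Cp/m$. Thus $\|\sum_iU_j(A_i)\|_{L^p}\le Cbp$, and
\[
\|Z''\|_{L^p}\le Cbp\sum_{j\in I}k_j^{-1/2}\le Cb\sqrt p.
\]

The variable $Z'$ is the supremum of $\G$ over the functions $\varphi=\sum_{j\in I}a_jk_j^{-1/2}\varphi_j1_{E_j}$, where $\|a\|_2\le1$ and $\varphi_j\in\mathcal F_j$. They satisfy $|\varphi|\le b\sum_{j\in I}k_j^{-1/2}\lambda_j\le Cb/\sqrt p$. For $j\le l$, H\"older's inequality gives $\E F_jF_l\le\|F_j\|_{L^4}\|F_l\|_{L^{4/3}}\le Cb^22^{-j/4-3l/4}$. Hence
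\[
m\E\varphi^2\le Cb^2\sum_{j,l}|a_ja_l|2^{-|j-l|/4}\le Cb^2.
\]
The subgraph of a member of $\mathcal F_j$ is a fixed Boolean combination of half-spaces in $\ip y$, $\ip z$ and the height. So $\mathcal F_j$ and $1_{E_j}\mathcal F_j$ have VC index bounded by an absolute constant. Proposition \ref{tools}(iii) gives $\E Z'^2\le Cb^2|I|\le Cb^2p$, and (ii) gives $\|Z'\|_{L^p}\le Cb\sqrt p$.
\end{proof}

We now fix the thresholds. With $C_1$ from Lemma \ref{reverse}, put
\[
\ell_j=\bigl(j\log2-(C_1+4)M\bigr)_+,\qquad\tau_j=h_{\ell_j},\qquad Y_j(x)=(\ip x-\tau_j(x))_+.
\]
They have the following properties.
\begin{enumerate}[label=(\alph*)]
\item We have $0\le\tau_j(x)\le q_j(x)$. If $\ell_j=0$, then $\tau_j=0$. Otherwise Lemma \ref{reverse} gives $\PP(\ip x\ge\tau_j(x))\ge2^{-j}e^{4M}>2^{5-j}$.

\item Since $\ell_j\le e^M$ and $e^{-\ell_j}\le2^{-j}e^{(C_1+4)M}$, Lemma \ref{speed} shows that $L=C\sqrt M$, with $C$ large enough, satisfies
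\begin{equation}\label{incr}
\PP\bigl(|Y_j(y)-Y_j(z)|>(1+v)L\|y-z\|_2\bigr)\le2^{-j}e^{-v^2}\qquad\forall v\ge0.
\end{equation}

\item Call $y$ \emph{$j$-full} if at least $k_j$ of the numbers $\langle A_i,y\rangle_+$ are at least $q_j(y)$. This is automatic if $q_j(y)=0$. Otherwise the count is binomial with mean at least $32k_j$, so $y$ is $j$-full with probability at least $1-e^{-4k_j}$.

Suppose that $y$ is $j$-full and $k\le k_j$. For both $\widehat S_k(\ip y_+)$ and $\overline S_k(\ip y_+)$, the function of $t$ in \eqref{Sk} is nonincreasing on $[0,q_j(y)]$. Both infima can thus be restricted to $t\ge q_j(y)$ or, by (a), to $t\ge\tau_j(y)$. These two choices give, respectively,
\begin{gather}
D_j(y)\le k_j^{-1/2}\sup_{t\ge q_j(y)}\bigl|\G(\ip y-t)_+\bigr|,\label{full1}\\
\Delta_k(\ip y_+)=\Delta_k(Y_j(y))\qquad\forall k\le k_j.\label{full2}
\end{gather}
\end{enumerate}

Let $s_0\ge0$ be the least integer with $2^{s_0}\ge u^2$. Take the sets of Proposition \ref{tools}(i), with $T_s=T$ for large $s$, and replace $T_s$ by $\{0\}$ for $s\le s_0$. If $\pi_sx$ is a nearest point to $x$ in $T_s$, then
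\begin{equation}\label{chain}
\sum_{s>s_0}2^{s/2}\|\pi_sx-\pi_{s-1}x\|_2\le C\Gamma\qquad\forall x\in T.
\end{equation}
At each level $s>s_0$ we shall impose a bounded number of conditions on every pair in $T_s\times T_{s-1}$. Each fails with probability at most $e^{-3\cdot2^s}$. They therefore all hold on an event of probability at least
\[
1-C\sum_{s>s_0}2^{2^{s+1}}e^{-3\cdot2^s}\ge1-Ce^{-u^2},
\]
and we work on this event.

The first condition is that both points are $j(s)$-full, where $j(s)=(J-s)_+$. It is allowed by (c), because $k_{j(s)}\ge2^s$ for $s\le J$ and $q_0=0$. The origin is $j$-full for every $j$. Hence $\pi_{J-j}x$ is $j$-full for all $x$ and $j$.

For each $j$, we cut the chain at the levels
\[
r_j=\min\{J-j,\lceil\log_2(j+1)\rceil\}\qquad\text{and}\qquad J-j,
\]
and treat the three pieces separately. Links whose endpoints coincide contribute nothing and are ignored.

\subsubsection{Case 1: $s\le r_j$}
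We cover these levels in one jump. Let $\mathcal H_j(y)=\{(\ip y-t)_+:t\ge q_{j-1}(y)\}$, a class whose largest member is $H_j(y)$. We claim that
\begin{equation}\label{case1}
\Bigl(\sum_jk_j^{-1}\|\G\|^2_{\mathcal H_j(\pi_{r_j}x)}\Bigr)^{1/2}\le C\sqrt M\,R\qquad\forall x\in T.
\end{equation}
The terms with $r_j\le s_0$ vanish. For $s>s_0$, the set $I=\{j:r_j=s\}$ has at most $2^{s-1}+1\le2^s$ elements, and each of them satisfies $k_j\ge2^s$ and $j+1>2^{s-1}$. By Lemma \ref{overshoot}, we can apply Lemma \ref{bern} to each $y\in T_s$, with $z=0$, $F_j=H_j(y)$, $p=2^s$ and $b=CR2^{-s/2}$. This gives the condition
\[
\sum_{j\in I}k_j^{-1}\|\G\|^2_{\mathcal H_j(y)}\le CR^2.
\]
Since $r_j$ takes at most $CM$ values, \eqref{case1} follows.

\subsubsection{Case 2: $r_j<s\le J-j$}
Let $s>s_0$, $(y,z)\in T_s\times T_{s-1}$ and $\delta=\|y-z\|_2$. Define
\[
F_j=\bigl(|Y_j(y)-Y_j(z)|+L\delta\bigr)1_{\{H_j(y)+H_j(z)>0\}}.
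\]
Let $\mathcal F_j(y,z)$ consist of the differences $\varphi-\varphi'$ with $\varphi\in\mathcal H_j(y)$, $\varphi'\in\mathcal H_j(z)$ and $|\varphi-\varphi'|\le F_j$. From $\PP(F_j>0)\le2^{7-j}$ and \eqref{incr} we get $\PP(F_j>vL\delta)\le C2^{-j}e^{-v}$ for all $v\ge0$.

Each element of $I_s=\{j:r_j<s\le J-j\}$ satisfies $j+1\le2^s\le k_j$. So Lemma \ref{bern}, with $p=2^s$, gives the condition
\begin{equation}\label{link2}
\Bigl(\sum_{j\in I_s}k_j^{-1}\|\G\|^2_{\mathcal F_j(y,z)}\Bigr)^{1/2}\le CL2^{s/2}\|y-z\|_2.
\end{equation}

Now fix $x\in T$ and $j$. Put $\bar x=\pi_{J-j}x$ and let $t\ge q_j(\bar x)$. For $r_j\le s\le J-j$, define
\[
t_s=t-\tau_j(\bar x)+L\|\bar x-\pi_sx\|_2\ge0,\qquad\varphi_s=(Y_j(\pi_sx)-t_s)_+.
\]
Then $\varphi_{J-j}=(\ip{\bar x}-t)_+$. If $\varphi_s>0$, then either $\ip{\bar x}>t$ or $|Y_j(\pi_sx)-Y_j(\bar x)|>L\|\bar x-\pi_sx\|_2$. By \eqref{incr},
\[
\PP(\varphi_s>0)\le2^{5-j}+2^{-j}\le2^{6-j}.
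\]
As $\varphi_s=(\ip{\pi_sx}-\tau_j(\pi_sx)-t_s)_+$, this means that $\varphi_s\in\mathcal H_j(\pi_sx)$. Moreover $|t_s-t_{s-1}|\le L\|\pi_sx-\pi_{s-1}x\|_2$, so $\varphi_s-\varphi_{s-1}\in\mathcal F_j(\pi_sx,\pi_{s-1}x)$. Telescoping in \eqref{full1} yields
\[
\sqrt{k_j}\,D_j(\pi_{J-j}x)\le\|\G\|_{\mathcal H_j(\pi_{r_j}x)}+\sum_{r_j<s\le J-j}\|\G\|_{\mathcal F_j(\pi_sx,\pi_{s-1}x)}.
\]
By Minkowski's inequality, \eqref{case1}, \eqref{link2} and \eqref{chain},
\begin{equation}\label{case2}
\Bigl(\sum_jD_j(\pi_{J-j}x)^2\Bigr)^{1/2}\le C\sqrt M\,\Gamma.
\end{equation}

\subsubsection{Case 3: $s>J-j$}
Let $s,y,z,\delta$ be as at the start of Case 2, and put
\[
U=\Bigl(\frac{|Y_{j(s)}(y)-Y_{j(s)}(z)|}{L\delta}-1\Bigr)_+.
\]
By \eqref{incr}, $\E U^2\le2^{-j(s)}$ and $\E e^{U^2/2}\le1+2^{-j(s)}$. Since $k_{j(s)}\le2^{s+1}$, we have $m\E U^2\le2^{s+1}$. Our last condition is $\sum_iU(A_i)^2\le10\cdot2^s$. By Markov's inequality it fails with probability at most $e^{-3\cdot2^s}$.

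If $j>J-s$ and $k\le k_j$, then $k\le k_{j(s)}$. Both $y$ and $z$ are $j(s)$-full, so \eqref{full2} and the triangle inequality give
\[
\bigl|\Delta_k(\ip y_+)-\Delta_k(\ip z_+)\bigr|\le L\delta\bigl(2k_j+\widehat S_{k_j}(U)+\overline S_{k_j}(U)\bigr).
\]
Using $\sum_{j>J-s}k_j\le2^{s+2}$ and \eqref{hardy}, we obtain
\[
\Bigl(\sum_{j>J-s}|D_j(y)-D_j(z)|^2\Bigr)^{1/2}\le CL2^{s/2}\|y-z\|_2.
\]
Summing along the chain and using \eqref{chain},
\[
\Bigl(\sum_j|D_j(x)-D_j(\pi_{J-j}x)|^2\Bigr)^{1/2}\le C\sqrt M\,\Gamma\qquad\forall x\in T.
\]
Together with \eqref{case2}, this proves \eqref{goal} and Theorem \ref{upper}.\qed

\subsection{Proof of Theorem \ref{lower}}
Now $\xi$ is any sub-Gaussian, non-Gaussian variable with mean zero and variance one, and $m$ is large in terms of its law. Let $g\in\R^m$ be standard Gaussian. Let $\eta\in\R^m$ be independent of $g$, with i.i.d.\ coordinates distributed as $(\xi_1-\xi_2)/\sqrt2$. We first work with the vectors
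\[
V_\theta=\sqrt{1-\theta^2}\,g+\theta\eta,\qquad0\le\theta\le\theta_0:=(\log m)^{-2}.
\]
Their coordinates are uniformly sub-Gaussian, so \eqref{Sk} gives
\begin{equation}\label{mean}
\E S_k(V_\theta)\le Ck\sqrt{\log(em/k)},
\end{equation}
with an absolute constant when $\theta=0$.

\paragraph{Step 1.} We show that the $\ell_1$-norm detects $\theta$. Let $\beta(\theta)=\E\|V_\theta\|_1/m\in(0,1]$. By Cram\'er's decomposition theorem, $\eta_1$ is not Gaussian. So the even analytic function $\chi(s)=e^{s^2/2}\E\cos(s\eta_1)-1$ has an expansion $\alpha s^{2r}+O(s^{2r+2})$ with $\alpha\ne0$ and $r\ge2$. Also $|\chi(s)|\le Cs^{2r}e^{s^2/2}$ for all real $s$. The identity $|a|=\frac2\pi\int_0^\infty(1-\cos at)t^{-2}dt$ and dominated convergence give
\[
\frac{\beta(0)-\beta(\theta)}{\theta^{2r}}=\frac2\pi\int_0^\infty e^{-t^2/2}\frac{\chi(\theta t)}{\theta^{2r}t^2}\,dt\longrightarrow\frac{2\alpha}\pi\int_0^\infty t^{2r-2}e^{-t^2/2}dt\ne0
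\]
as $\theta\to0$. Hence $\beta([0,\theta_0])$ is an interval of length at least $c(\log m)^{-4r}$. Call its left endpoint $b_*$.

\paragraph{Step 2.} We estimate the fluctuations
\[
Z_k(\theta)=k^{-1/2}\bigl(S_k(V_\theta)-\E S_k(V_\theta)\bigr),\qquad k=1,\dots,m.
\]
The Gaussian Poincar\'e inequality gives $\|Z_k(0)\|_{L^2}\le1$. We claim that
\begin{gather}
\Bigl\|\sup_{\theta\le\theta_0}|Z_k(\theta)-Z_k(0)|\Bigr\|_{L^2}\le C(\log m)^{-3/2},\label{stable}\\
\E|Z_k(0)|\ge\frac{c_1}{\sqrt{\log(em/k)}}\qquad(k<m),\label{anti}
\end{gather}
where $c_1>0$ is absolute.

Let $v^{(l)}$ be $v$ with its $l$th coordinate replaced by zero. Then $S_k(v)-S_k(v^{(l)})=(|v_l|-(v^{(l)})_k^*)_+$. This expression is $2$-Lipschitz for $\|\cdot\|_\infty$, and it is nonzero for at most $k$ indices $l$. The Efron--Stein inequality therefore gives
\[
\E|Z_k(\theta)-Z_k(\theta')|^2\le8\,\E\|V_\theta-V_{\theta'}\|_\infty^2\le C|\theta-\theta'|^2\log m.
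\]
Bound the maximum over a partition of $[0,\theta_0]$ by the sum of the absolute increments, and refine the partition. This proves \eqref{stable}.

For \eqref{anti}, condition on $t=g^*_{k+1}$. Then $S_k(g)$ is distributed as a sum of $k$ independent standard Gaussians $\zeta_l$, each conditioned to exceed $t$. Their density is at most $1+t$. With conditionally independent copies $\zeta_l'$, Khintchine's inequality gives
\[
\E\Bigl[\Bigl|\sum_{l\le k}(\zeta_l-\zeta_l')\Bigr|\Bigm|t\Bigr]\ge\sqrt{k/2}\;\E\bigl[|\zeta_1-\zeta_1'|\bigm|t\bigr]\ge\frac{\sqrt{k/2}}{4(1+t)}.
\]
The expectation of the left side is at most $2\sqrt k\,\E|Z_k(0)|$. Since $t\le S_k(g)/k$, \eqref{mean} and Jensen's inequality prove \eqref{anti}.

We also have
\[
\bigl|\|V_\theta\|_2-\sqrt m\bigr|\le m^{-1/2}\Bigl(\bigl|\|g\|_2^2-m\bigr|+\bigl|\|\eta\|_2^2-m\bigr|+|\langle g,\eta\rangle|\Bigr).
\]
Combined with the bounds for $Z_m$, this yields
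\begin{equation}\label{bulk}
\Bigl\|\sup_{\theta\le\theta_0}\Bigl(\bigl|m^{-1/2}\|V_\theta\|_1-\sqrt m\beta(\theta)\bigr|+\bigl|\|V_\theta\|_2-\sqrt m\bigr|\Bigr)\Bigr\|_{L^2}\le C.
\end{equation}

\paragraph{Step 3.} We construct the norm. Let $I$ be the set of integers in $[\sqrt{\log m},\frac1{20}\log m]$, so that $\sum_{i\in I}1/i=(\frac12+o(1))\log\log m$. For $i\in I$ and $\omega\in\{0,1\}^I$, put
\[
n_i=\lfloor me^{-10i}\rfloor,\qquad a_i=(i\log\log m)^{-1/2},\qquad b_\omega=b_*+\sum_{i\in I}\omega_i3^{-i}.
\]
Since $3^{-\sqrt{\log m}}=o((\log m)^{-4r})$, Step 1 provides $\theta_\omega\in[0,\theta_0]$ with $\beta(\theta_\omega)=b_\omega$. Write $V^\omega=V_{\theta_\omega}$, and define
\[
N_\omega(v)=2b_\omega\frac{\|v\|_1}{\sqrt m}+(1-b_\omega^2)\|v\|_2,\qquad
K_\omega(v)=\sum_{i\in I}\omega_ia_i\frac{S_{n_i}(v)}{\sqrt{n_i}},
\]
\[
f_\omega=N_\omega+K_\omega,\qquad f=\max_\omega f_\omega.
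\]
Then $f$ is a symmetric norm. As $\sum_ia_i^2\le1$, \eqref{hardy} gives $\Lip(f)\le3+\sqrt8\le6$.

We show that $f$ essentially agrees with $f_\omega$ at $V^\omega$. By \eqref{bulk},
\[
\E N_{\omega'}(V^\omega)=\sqrt m\bigl(1+b_\omega^2-(b_\omega-b_{\omega'})^2\bigr)+O(1).
\]
Suppose that $\omega$ and $\omega'$ first differ at $i$. Then $|b_\omega-b_{\omega'}|\ge3^{-i}/2$, while \eqref{mean} gives $|\E K_\omega(V^\omega)-\E K_{\omega'}(V^\omega)|\le C\sqrt{mi}\,e^{-5i}$. Since $\sqrt{\log m}\le i\le\frac1{20}\log m$, for large $m$ we get
\[
\E f_\omega(V^\omega)-\E f_{\omega'}(V^\omega)\ge\tfrac14\sqrt m\,9^{-i}-C\sqrt{mi}\,e^{-5i}-C\ge m^{1/4}.
\]
By Step 2, $W=\max_{\omega,\omega'}|f_{\omega'}(V^\omega)-\E f_{\omega'}(V^\omega)|$ satisfies $\|W\|_{L^2}\le C\log m$. For all $\omega$ at once,
\begin{equation}\label{select}
0\le f(V^\omega)-f_\omega(V^\omega)\le(2W-m^{1/4})_+\le4W^2m^{-1/4},
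\end{equation}
and the right side has expectation $o(1)$.

\paragraph{Step 4.} Use \eqref{select} to replace $f$ by $f_\omega$, then \eqref{bulk} to discard $N_\omega$, and then \eqref{stable} to replace $\theta_\omega$ by $0$. This gives
\begin{align*}
\E\max_\omega\bigl|f(V^\omega)-\E f(V^\omega)\bigr|
&\ge\E\max_\omega\sum_{i\in I}\omega_ia_iZ_{n_i}(0)-C\\
&=\frac12\sum_{i\in I}a_i\E|Z_{n_i}(0)|-C\ \ge\ c_2\sqrt{\log\log m}.
\end{align*}
The last inequality follows from \eqref{anti} and $\log(em/n_i)\le12i$. It holds for $m\ge m_0(\xi)$, with an absolute constant $c_2>0$.

Finally we return to $A$. Let $T$ be the great circle through the orthonormal vectors
\[
y=\frac{e_3+\dots+e_n}{\sqrt{n-2}},\qquad z=\frac{e_1-e_2}{\sqrt2},
\]
so that $\gamma(T)\le\sqrt2$. Keep $m$ fixed and let $n\to\infty$. By the central limit theorem, $(Ay,Az)$ converges in law to $(g,\eta)$. Its second moment is bounded, so expectations of Lipschitz functions converge too. For the points $x_\omega=\sqrt{1-\theta_\omega^2}\,y+\theta_\omega z\in T$ and large $n$, we therefore have
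\[
\E\max_\omega\bigl|f(Ax_\omega)-\E f(Ax_\omega)\bigr|\ge\frac{c_2}2\sqrt{\log\log m}.
\]
Since $\Lip(f)\gamma(T)\le6\sqrt2$, Theorem \ref{lower} follows.\qed

\subsection{Proof of Corollary \ref{JL}}
A symmetric norm depends only on the absolute values of the coordinates. Jensen's inequality, followed by the comparison of the first and second moments of a sub-Gaussian sum, gives
\[
\|z\|_f\ge f(1,\dots,1)\,\E|\ip z|\ge c\,f(1,\dots,1)\qquad\forall z\in\widetilde T.
\]
On the event of Theorem \ref{upper} for $\widetilde T$, the assumption on $f$ thus implies $|f(Az)-\|z\|_f|\le\epsilon\|z\|_f$ for all $z\in\widetilde T$. The corollary follows by homogeneity.\qed

\begin{thebibliography}{99}

\bibitem{AV} P.~Abdalla and R.~Vershynin.
On the dimension-free concentration of simple tensors via matrix deviation. Preprint, 2025.

\bibitem{BR} R.~R. Bahadur and R.~Ranga Rao.
On deviations of the sample mean. \emph{Ann. Math. Statist.}, 31:1015--1027, 1960.

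\bibitem{BM} D.~Bartl and S.~Mendelson.
On the structure of marginals in high dimensions. arXiv:2603.17291, 2026.

\bibitem{BL} S.~Bobkov and M.~Ledoux.
One-dimensional empirical measures, order statistics, and Kantorovich transport distances. \emph{Mem. Amer. Math. Soc.}, 261(1259), 2019.

\bibitem{DL} L.~Devroye and G.~Lugosi.
Local tail bounds for functions of independent random variables. \emph{Ann. Probab.}, 36:143--159, 2008.

\bibitem{DS} P.~Diaconis and L.~Saloff-Coste.
Logarithmic Sobolev inequalities for finite Markov chains. \emph{Ann. Appl. Probab.}, 6:695--750, 1996.

\bibitem{HT} H.~Huang and K.~Tikhomirov.
On dimension-dependent concentration for convex Lipschitz functions in product spaces. \emph{Electron. J. Probab.}, 28, 2023.

\bibitem{JLPY} H.~Jeong, X.~Li, Y.~Plan and \"O.~Y{\i}lmaz.
Sub-Gaussian matrices on sets: optimal tail dependence and applications. arXiv:2001.10631, 2020.

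\bibitem{LMPV} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin.
A simple tool for bounding the deviation of random matrices on geometric sets. In \emph{Geometric Aspects of Functional Analysis}, pages 277--299. Springer, 2017.

\bibitem{MPT} S.~Mendelson, A.~Pajor and N.~Tomczak-Jaegermann.
Reconstruction and subgaussian operators in asymptotic geometric analysis. \emph{Geom. Funct. Anal.}, 17:1248--1282, 2007.

\bibitem{Sch} G.~Schechtman.
Two observations regarding embedding subsets of Euclidean spaces in normed spaces. \emph{Adv. Math.}, 200:125--135, 2006.

\bibitem{SW} Y.-C. Sheu and T.-C. Wang.
Matrix deviation inequality for $\ell_p$-norm. arXiv:2012.14082, 2020.

\bibitem{Tal96} M.~Talagrand.
New concentration inequalities in product spaces. \emph{Invent. Math.}, 126:505--563, 1996.

\bibitem{Tal} M.~Talagrand.
\emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

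\bibitem{VW} A.~W. van der Vaart and J.~A. Wellner.
\emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{V} R.~Vershynin.
\emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}
\end{document}
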